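\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}

\begin{document}

\title{A Polynomial $1.97$-Approximation Algorithm for the Biased Traveling Salesman Problem and Its Path Variant in Bipartitioned Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the biased traveling salesman problem (BTSP), the points of a metric space are divided into two classes, and each edge between the classes has its length multiplied by its own arbitrary factor of at least one. The best published approximation ratios are $2\alpha+\eps$ for Hamiltonian cycles and $\alpha+2+\eps$ for Hamiltonian paths with given ends, where $\alpha$, just below $3/2$, is the ratio for the metric TSP. We give a deterministic polynomial-time $1.97$-approximation algorithm for both problems, with no restriction on the metric or on the bias factors. It reduces the two-class problem, with a small loss, to path-cover problems in which a nearly optimal solution can be assembled from a polynomial list of candidate paths. A greedy algorithm then solves these problems within a factor below two. The exponent of the running time is a very large constant.
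\end{abstract}

\begin{IEEEkeywords}
Approximation algorithms, biased triangle inequality, path covers, traveling salesman problems.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} traveling salesman problem (TSP) asks for a cheapest Hamiltonian cycle in a complete graph on $N$ vertices. For general costs, no constant approximation ratio is possible unless $\mathrm{P}=\mathrm{NP}$~\cite{SG}. For metric costs, Christofides' algorithm has ratio $3/2$~\cite{Chr}, and a slightly smaller ratio is known~\cite{KKO}. We write $\alpha$ for the best ratio available in the metric case.

\subsection{Background and Motivation}

Mohan, Ramani, and Mishra~\cite{MRM} introduced a model between these extremes. In their biased TSP (BTSP), the vertices form two classes. Edges within a class cost their metric length, and edges between the classes may cost arbitrarily more. The path variant (BTSPP) asks for a Hamiltonian path between two given vertices.

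Metric algorithms build a connected Eulerian multigraph and skip repeated visits. In the BTSP, a visit can be skipped safely only when the vertices before and after it belong to the same class. A cheap Eulerian multigraph therefore need not yield a cheap tour.

The first algorithm for the BTSP had ratio $7/2$~\cite{MRM}. Zhao, Duong, Hong, and Shin~\cite{ZDHS} improved this to $2\alpha+\eps$ and raised the question of how closely the metric ratio can be approached. When an optimal tour changes class often, their algorithm serves the two classes separately. If the classes are interleaved, each can cost almost the whole optimum. That approach thus cannot get below $2$, even with an exact solver for the metric TSP.

\subsection{Contributions}

We prove that the two-class BTSP and BTSPP, with arbitrary symmetric bias factors, admit a deterministic polynomial-time $1.97$-approximation algorithm (Theorem~\ref{thm:main}). The proof has two parts.

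\subsubsection{A Greedy Algorithm for Rooted Path Covers}
We first allow any number of paths, each paying to connect its two ends to a root. Twice the cost of a minimum spanning tree suffices for such a cover. To do better, we buy a path, delete its vertices, and recompute the tree. We show that some path of any good cover saves more than it costs, and that deleting a path raises the optimum by at most three times its cost. This gives a factor of $1.966$, provided that the paths of a good cover can be listed.

\subsubsection{A Reduction That Supplies the Root and the Paths}
The root is played by a tree whose cost is negligible compared with that of the region it serves. We peel such regions off the instance, smallest first. Within a region, a nearly optimal cover consists of paths that each visit a bounded number of pieces, and a dynamic program solves each piece. This gives the required list in every metric.

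Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:greedy} presents the greedy algorithm, Section~\ref{sec:dp} the dynamic program, and Section~\ref{sec:main} the complete algorithm. Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}

\subsection{Biased and Other Non-Metric Models}

Table~\ref{tab} compares the results for two classes. For $k$ classes, Zhao et al.~\cite{ZSK} obtain ratios $\alpha k+1$ for cycles and $2k+1$ for paths, in polynomial time for fixed $k$. Other models weaken every triangle inequality by a common factor~\cite{AB} or confine the violations to a few vertices~\cite{ZSX}. Neither covers the BTSP, whose violations may be both large and widespread. In the metric case, paths can be approximated essentially as well as cycles~\cite{TVZ}.

\begin{table}[t]
\caption{Polynomial-time ratios for two classes and arbitrary bias}
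\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Source & Cycle & Path\\
\midrule
Mohan, Ramani, and Mishra~\cite{MRM} & $7/2$ & --\\
Zhao, Duong, Hong, and Shin~\cite{ZDHS} & $2\alpha+\eps$ & --\\
Zhao et al.~\cite{ZSK} & $2\alpha+1$ & $\alpha+2+\eps$\\
This paper & $1.97$ & $1.97$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Origins of the Techniques}

Improving a factor-two solution by buying components is the relative greedy method of Zelikovsky~\cite{Zel}, also used for tree augmentation~\cite{TZ}. Our components are deleted rather than contracted, which can make the remaining instance more expensive and requires a different analysis.

Lemma~\ref{lem:reroute} is a two-class analogue of Arora's patching lemma~\cite{Aro}. Peeling off dense balls, and routing tours through nets to make them sparse, follow the approximation scheme of Bartal, Gottlieb, and Krauthgamer for doubling metrics~\cite{BGK}. The network in Lemma~\ref{lem:sparse} is a standard net-tree spanner~\cite{GGN}. We turn covers into partitions by uncrossing, as in~\cite{ST}.

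\section{Bipartitioned Networks}\label{sec:prelim}

\subsection{The Biased Edge-Cost Function}

The input is a set $V=V_1\cup V_2$ of $N$ vertices, partitioned into two classes, with a metric $w$ and symmetric costs $\hat w\ge w$, all rational. Zero distances are allowed. We refer to the class of a vertex as its \emph{color}. An edge is \emph{plain} if its ends have the same color and is a \emph{cross edge} otherwise. The only further assumption is that the \emph{surcharge} $\xi=\hat w-w$ vanishes on plain edges.

We solve the path problem with given ends $a\ne b$. The cycle problem follows by trying every edge $ab$. The algorithm will replace $w$ by other pseudometrics $d$ on $V$ while keeping $\xi$, and we write $c=d+\xi$.

\subsection{Basic Notations}

Edge functions extend to edge sets by summation. An edge \emph{leaves} a set if exactly one of its ends is in the set. A \emph{path cover}, or \emph{cover}, of $X\subseteq V$ is a family of paths whose vertex sets partition $X$. A one-vertex path has both of its ends at that vertex.

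We write $\mst(Y)$ for the $d$-length of a minimum spanning tree of $Y$. Doubling and shortcutting any tree that contains $Y$ gives a path on $Y$ of at most twice its $d$-length. In any connected graph, the cost of a minimum spanning tree is the integral over $s\ge0$ of the number of components formed by the edges of cost at most $s$, minus one.

Throughout, $\eps$ is a sufficiently small constant power of two. The constants in $O(\cdot)$ are absolute, and those in $O_\eps(\cdot)$ may depend on $\eps$.

\subsection{Rewiring a Path Cover}

Let $M$ be a set of edges of a cover. A \emph{rewiring} of $M$ is a set $M'$ such that replacing $M$ by $M'$ gives a cover with the same vertex degrees, and every cross edge of $M'$ belongs to $M$. Thus the ends and the number of paths are unchanged, and $\xi(M')\le\xi(M)$.

The basic move is the following. List the paths one after another, joined by dummy links. If $(u,v)$ and $(u',v')$ are edges in this order and direction, reversing the part from $v$ to $u'$ replaces them by $uu'$ and $vv'$. This is a rewiring when $u,u'$ have the same color and $v,v'$ have the same color. Of any three cross edges, two go in the same direction between the classes. Hence the edges inside any given vertex set can be rewired to contain at most two cross edges.

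\begin{lemma}[Rerouting]\label{lem:reroute}
Map the ends of the edges in $M$ to nodes of a graph $\NN$, and give each edge a \emph{route}, that is, a walk in $\NN$ between the images of its ends. In polynomial time one can find a rewiring of $M$, with routes, that traverses each edge of $\NN$ at most eight times and no more often than before.
\end{lemma}
\begin{IEEEproof}
Shorten every route to a simple path. If an edge $pq$ of $\NN$ is traversed nine times, five of these routes use it in the same direction, say from $p$ to $q$. Two of the five, serving $(u,v)$ and $(u',v')$, agree in the colors of both ends. Apply the basic move. Route $uu'$ along the two initial parts, which meet at $p$, and $vv'$ along the two final parts, which meet at $q$. This removes two traversals and adds none. Repeat as long as possible.
\end{IEEEproof}

\section{A Greedy Algorithm for Rooted Path Covers}\label{sec:greedy}

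Fix $W\subseteq V$ and a function $\lambda\ge0$ on $W$ with $|\lambda(u)-\lambda(v)|\le d(u,v)$. For a path $Q$ with ends $u,v$, let
\[
\cost(Q)=c(Q)+\lambda(u)+\lambda(v).
\]
For $X\subseteq W$, let $\opt(X)$ be the least total cost of a cover of $X$. Add a root $o$ with $c(o,v)=\lambda(v)$, and let $F(X)$ be the $c$-cost of a minimum spanning tree of $X\cup\{o\}$. Clearly $F(X)\le\opt(X)$.

\subsection{Algorithm Overview}

We will show that $X$ can be covered at cost $2F(X)$. The saving from buying a path $Q$ first is therefore
\[
\gain(Q)=2F(X)-2F(X\setminus Q)-\cost(Q).
\]
Algorithm~\ref{alg:greedy} buys paths from a candidate family $\FF(X)$, which Section~\ref{sec:main} will supply.

\begin{algorithm}[t]
\caption{\textsc{Greedy}}\label{alg:greedy}
\begin{algorithmic}[1]
\REQUIRE $W$, $c$, $\lambda$, and a procedure computing $\FF(X)$.
\ENSURE A path cover of $W$.
\STATE Set $X:=W$.
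\WHILE{some path in $\FF(X)$ has positive gain}
\STATE Buy such a path $Q$ maximizing $\gain(Q)/\cost(Q)$, where zero cost gives an infinite ratio.
\STATE Set $X:=X\setminus Q$.
\ENDWHILE
\RETURN the bought paths and the cover of $X$ from Lemma~\ref{lem:double}.
\end{algorithmic}
\end{algorithm}

\subsection{Two Constructions of Path Covers}

Take one copy of $W$ for each color, called a \emph{layer}. The copy of $v$ in the layer of its color is its \emph{own copy}, and the other is its \emph{shadow}. A \emph{layer edge} joins two copies in one layer at cost $d$, or joins $o$ to a copy of $v$ at cost $\lambda(v)$. A \emph{block} is a path $Q$ in $W$, regarded as a single edge of cost $c(Q)$ between the own copies of its ends.

\begin{lemma}[Shortcutting in Two Layers]\label{lem:layers}
Consider a connected Eulerian multigraph that contains $o$ and consists of layer edges and vertex-disjoint blocks in $X$. Suppose that each vertex of $X$ lies in a block or has its own copy in the multigraph. Then a cover of $X$ of no greater cost can be found in polynomial time.
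\end{lemma}
\begin{IEEEproof}
Follow an Euler tour and cut it at each visit to $o$. Record each block when it is traversed, and each other vertex of $X$ when its own copy is first visited. Between consecutive records the walk stays in one layer. The two vertices to be joined therefore have the same color, and their edge costs at most the length of this walk. The walk between $o$ and an end $v$ costs at least $\lambda(v)$.
\end{IEEEproof}

\begin{lemma}[Doubling]\label{lem:double}
A cover of $X$ of cost at most $2F(X)$ can be found in polynomial time.
\end{lemma}
\begin{IEEEproof}
Root a minimum spanning tree at $o$. Working upward, we build for each vertex $v$ a connected multigraph containing the own copies of all vertices in its subtree. All its degrees are even, except that the two copies of $v$ may both be odd. Moreover, if $v$ lies in one of its blocks, then the shadow of $v$ is present.

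Start with the own copy of $v$. Attach the multigraph of each child $u$ by the first applicable rule.
\begin{enumerate}
\item If both copies of $u$ are odd, add $uv$ in both layers.
\item If some layer already contains copies of both $u$ and $v$, add $uv$ twice in that layer.
\item Otherwise $uv$ is a cross edge and neither shadow is present, so neither vertex lies in a block. Add $uv$ as a block, and join the own copy of $u$ to the shadow of $v$.
\end{enumerate}
Each rule preserves the invariant and costs at most $2c(uv)$. The root belongs to both layers, so its children are attached by the first two rules, and its degree is even. Apply Lemma~\ref{lem:layers}.
\end{IEEEproof}

Deleting vertices can destroy cheap cross edges, so $\opt$ need not be monotone. The next lemma bounds the damage.

\begin{lemma}[Deleting a Path]\label{lem:delete}
For every path $Q$ in $X$,
\[
\opt(X\setminus Q)\le\opt(X)+3\cost(Q).
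\]
\end{lemma}
\begin{IEEEproof}
Delete the vertices of $Q$ from an optimal cover, and use the remaining paths as blocks. Join each surviving original end to $o$. For each lost edge $uv$ with $u\notin Q$ and $v\in Q$, join the own copy of $u$ to the copy of $v$ in the same layer. So far the cost is at most $\opt(X)$.

In each layer add the cycle $o,Q,o$, of length at most $\cost(Q)$. The multigraph is now connected, and all odd nodes lie on these cycles. In each cycle, mark the odd nodes other than $o$, and also mark $o$ if their number is odd. The marks divide the cycle into two alternating families of arcs. Duplicate the cheaper family, at cost at most $\cost(Q)/2$. All nodes other than $o$ are now even, hence so is $o$. Apply Lemma~\ref{lem:layers} to $X\setminus Q$.
\end{IEEEproof}

\subsection{The Algorithm \textsc{Greedy}}

\begin{lemma}[Total Gain]\label{lem:average}
If $Q_1,\dots,Q_m$ form a cover of $X$ of cost $C$, then $\sum_i\gain(Q_i)\ge4F(X)-3C$.
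\end{lemma}
\begin{IEEEproof}
Close each $Q_i$ into a cycle through $o$. Fix $s\ge0$ and call an edge \emph{cheap} if its cost is at most $s$. Let $\kappa_s(X)$ be the number of components avoiding $o$ in the graph of cheap edges on $X\cup\{o\}$. Then $F(X)=\int_0^\infty\kappa_s(X)\,ds$.

Now use only the cheap edges of the cycles. Let $n_i$ be the number of components that avoid $o$ and lie in $Q_i$, and put $n(s)=\sum_i n_i$. There are at least $n(s)$ cycle edges that are not cheap, so $\int_0^\infty n(s)\,ds\le C$.

Choose a minimal set $A$ of further cheap edges that produces the components of the full cheap graph. It is a forest on the previous components, and $|A|=n(s)-\kappa_s(X)$. Suppose that $e_i$ of its edges touch $Q_i$. Using the other edges of $A$ and the cheap edges of the other cycles, we get
\[
\kappa_s(X\setminus Q_i)\le n(s)-n_i-(|A|-e_i)=\kappa_s(X)-n_i+e_i.
\]
Since $\sum_i e_i\le2|A|$,
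\[
\sum_i\bigl(\kappa_s(X)-\kappa_s(X\setminus Q_i)\bigr)\ge2\kappa_s(X)-n(s).
\]
Integration gives $\sum_i(F(X)-F(X\setminus Q_i))\ge2F(X)-C$. Multiply by two and subtract $C$.
\end{IEEEproof}

\begin{theorem}[Greedy Covering]\label{thm:greedy}
Let $1\le\gamma\le1.01$ and $E>0$. Suppose that, for every $X\subseteq W$, the family $\FF(X)$ of paths in $X$ includes a cover of $X$ of cost at most $\gamma\opt(X)+E$. Then \textsc{Greedy} returns a cover of $W$ of cost at most $1.966\,(\gamma\opt(W)+E)$.
\end{theorem}
\begin{IEEEproof}
Scale so that $\gamma\opt(W)+E=1$. Let $y$ be the cost of the paths bought so far. The potential $y+2F(X)$ starts at most $2$ and decreases by the gain of each purchase. Its final value bounds the cost of the output. Suppose that this value exceeds $1.966$, so that $2F(X)>1.966-y$ throughout.

By Lemma~\ref{lem:delete}, $\FF(X)$ includes a cover of cost $C\le1+3.03y$. Put
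\[
g(y)=\frac{2(1.966-y)}{1+3.03y}-3.
\]
This function is positive, decreasing, and convex on $[0,0.08]$. For $y$ in this range we have $4F(X)-3C>g(y)C$. By Lemma~\ref{lem:average}, some candidate satisfies $\gain(Q)>g(y)\cost(Q)$. The algorithm therefore continues until $y>0.08$, and its total gain is at least
\[
\int_0^{0.08}g(y)\,dy\ge0.08\,g(0.04)>0.034.
\]
The final potential is then below $1.966$, a contradiction.
\end{IEEEproof}

\section{Dynamic Programming Along a Curve}\label{sec:dp}

\subsection{The Curve and the Table}

Call the zero-distance classes of $d$ \emph{clusters}, and take a minimum spanning tree on them. Extend the metric by attaching, for each tree edge, a line segment of the same length between its ends. A walk around the tree at unit speed is then a curve parametrized by $[0,L]$, where $L=2\mst(V)$.

We regard $d$ as a pseudometric on the \emph{times} in $[0,L]$, so $d(t,t')\le|t-t'|$. Each vertex is placed at the time when its cluster is first visited. This orders the vertices, with ties broken arbitrarily. Let $\mu$ be Lebesgue measure on $[0,L]$, and let $B(t,s)=\{t':d(t,t')\le s\}$. The \emph{density} of this ball is $\mu(B(t,s))/s$. Distance from a fixed time is piecewise linear with slopes $\pm1$, so $\mu(B(t,s))$ is continuous in $s$.

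We use two facts about a union $I$ of at most $k$ intervals of times.
\begin{itemize}
\item[(F1)] Every set $Y$ of vertices in $I\cap B(t,s)$ satisfies $\mst(Y)\le\mu(I\cap B(t,2s))+2ks$.
\item[(F2)] Averaged over $s'\in[s,2s]$, the number of times in $I$ at distance exactly $s'$ from $t$ is at most $\mu(I\cap B(t,2s))/s$.
\end{itemize}
For (F1), visit $Y$ in order. Between consecutive vertices in the same interval, the curve either stays in $B(t,2s)$ or spends time at least $2s$ there. Fact (F2) follows from the unit slopes.

\begin{definition}[Narrow Set]
Given a cover $\LL$ of $X$, a set $Y\subseteq X$ is \emph{$K$-narrow} if it can be split in two repeatedly, down to single vertices, so that every set arising, including $Y$, is a union of at most $K$ intervals of the order on $X$ and induces at most $K$ paths of $\LL$.
\end{definition}

The procedure $\textsc{Table}(X)$ has an entry for each union $Y$ of at most $K$ intervals and each list of at most $K$ pairs of vertices in $Y$. The entry stores the $c$-cheapest cover of $Y$ found with these pairs as ends. It is computed by trying all pairs of entries whose sets partition $Y$, and all ways of adding edges between their ends. This takes time $N^{O(K)}$. By induction, if $Y$ is $K$-narrow, the entry with the same end pairs as the paths induced by $\LL$ costs no more than those paths.

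\subsection{Making a Cover Narrow}

In the next lemma a set $Y$ is partitioned into ordered \emph{cells}, and the first vertex of a cell is its \emph{site}. Distinct sites are at positive distance.

\begin{lemma}[Sparse Rewiring]\label{lem:sparse}
Let $M$ be the edges of a cover inside $Y$. Let $d_0$ be the sum, over these edges, of the distance between the sites of their ends. Let $d_1$ be the total length of the paths that visit the cells in order. Then $M$ has a rewiring $M'$ with $d(M')\le(1+8\eps)d_0+8d_1$ and the following properties.
\begin{enumerate}
\item[(a)] At most $16$ edges of $M'$ leave any interval of a cell.
\item[(b)] For any $t$ and $s>0$, let $Y_0$ be the set of sites in $B(t,3s)$. Averaged over $s'\in[s,2s]$, the union of the cells with sites in $B(t,s')$ is left by $O_\eps(1+\mst(Y_0)/s)$ edges of $M'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $i$ in a sufficiently wide range of integers, choose sets $N_i$ of sites as follows. The lowest contains all sites, and $N_{i+1}$ is a maximal subset of $N_i$ with pairwise distances greater than $2^{i+1}$. The network $\NN$ has a node $(z,i)$ of \emph{level} $i$ for each $z\in N_i$. Join it upward to a nearest node of level $i+1$, and sideways to all nodes of level $i$ within distance $3\cdot2^i/\eps$. Attach the path of each cell, at its first vertex, to the lowest node of its site. All edges have their $d$-lengths.

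Two sites at distance $D$ are connected by climbing to the level with $\eps D/2<2^i\le\eps D$ and using at most one sideways edge. This route has length at most $(1+8\eps)D$. Among all rewirings with routes in $\NN$, choose one of least total route length and, subject to that, with fewest traversals. By Lemma~\ref{lem:reroute}, it traverses each edge at most eight times and satisfies the length bound. An interval of a cell is separated by at most two network edges, which gives (a).

For (b), let $j$ be the largest integer with $3\cdot2^j/\eps\le s$. Call a node \emph{low} if it is a cell vertex or has level at most $j$, and regard cell vertices as located at their site. The nodes $(z,i)$ with $z\in Y_0$ lie in a connected subgraph $\NN_0$ of length at most $2\mst(Y_0)$. Let $T$ be the total length of the traversals of edges between these nodes. Replacing those traversals by paths in $\NN_0$ and applying Lemma~\ref{lem:reroute} changes the total length by at most $16\mst(Y_0)-T$. Hence $T\le16\mst(Y_0)$.

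The route of an edge counted in (b) leaves the set of low nodes located in $B(t,s')$. If it leaves toward a low node, it uses a network edge of length at most $s$ counted in $T$. This happens at most $T/s$ times on average. Otherwise it uses the upward edge at one of a set of sites with pairwise distances above $2^j$. There are at most $1+2\mst(Y_0)/2^j$ such edges, each traversed at most eight times.
\end{IEEEproof}

We now show that a cover can be made narrow at a cost that is small except on the very dense parts of the curve.

\begin{lemma}[Narrow Rewiring]\label{lem:narrow}
Let $\LL$ be a cover of $X$ with at most two paths. Let $I$ be a union of at most $k$ intervals of times, let $Y$ be the vertices of $X$ in $I$, and suppose that at most $k$ edges of $\LL$ leave $Y$. For $\Lambda\ge k$, call $t\in I$ \emph{heavy} if $\mu(I\cap B(t,s))\ge\Lambda s$ for some $s>0$. Let $h$ be the measure of the heavy times. Then the set $M$ of edges inside $Y$ has a rewiring $M'$ with
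\[
d(M')\le(1+O(\eps))\,d(M)+O(h/\eps),
\]
after which $Y$ is $K$-narrow. Here $K$ depends only on $\eps$ and $\Lambda$.
\end{lemma}
\begin{IEEEproof}
For $t\in I$, define
\begin{align*}
\sigma(t)&=\max\{s\ge0:\mu(I\cap B(t,s))\ge2\Lambda s\},\\
g(t)&=\inf_{t'\in I}\bigl(\sigma(t')+d(t,t')\bigr).
\end{align*}
The function $g$ is $1$-Lipschitz and at most $\sigma$. If $\sigma(t)>0$, every time in $I\cap B(t,\sigma(t))$ is heavy, so $\sigma(t)\le h/(2\Lambda)$. If $s>g(t)$, then $B(t,s)\subseteq B(t',2s)$ for some $t'$ with $\sigma(t')<s$. Hence, by continuity,
\begin{equation}\label{eq:thin}
\mu(I\cap B(t,s))\le4\Lambda s\qquad\text{for }s\ge g(t).
\end{equation}

\paragraph*{Cells}
Scan each interval of $I$. The first unassigned vertex $y$ becomes a site, and its cell consists of the vertices of $Y$ in that interval whose times lie in the \emph{window} $[y,y+\eps g(y)]$. Windows from one interval are disjoint, and all but its last lie inside it. Every time of $I$ in a window of positive length is heavy. Thus $d_1\le h$, and
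\[
\sum_{\text{sites }y}g(y)\le\frac h\eps+\frac{kh}{2\Lambda}\le\frac{2h}\eps.
\]

\paragraph*{Cost}
Call sites $y,y'$ \emph{close} if $d(y,y')\le\min\{g(y),g(y')\}$. A spanning forest of the graph of close pairs has length at most $2h/\eps$, as each edge can be charged to its child end. Apply Lemma~\ref{lem:reroute} in this forest to the edges of $M$ whose sites are close or equal. For any other edge $uv$, with sites $y,y'$, we have $g(y)+g(y')\le3d(y,y')$ and so $d(y,y')\le d(u,v)/(1-3\eps)$. Now $d_0\le(1+O(\eps))d(M)+16h/\eps$, and Lemma~\ref{lem:sparse} gives $M'$ with the claimed length.

\paragraph*{Small Cuts}
A \emph{link} is an edge of the rewired cover or a pair of consecutive vertices of $X$. Each vertex has at most four links, and at most $3k$ links leave $Y$. In this paragraph, ``bounded'' means bounded in terms of $\eps$ and $\Lambda$.

Fix a site $y$ and a power of two $s$, and let $Y_0$ be the sites in $B(y,3s)$. If $s\ge g(y)/8$, then \eqref{eq:thin} and (F1) bound $\mst(Y_0)/s$. Also, (F2) bounds the average number of consecutive sites separated by a radius $s'\in[s,2s]$. If $s<g(y)/8$, the windows of the sites in $Y_0$ have length at least $\eps g(y)/2$ and lie in $B(y,g(y))$. Then $|Y_0|\le8\Lambda/\eps+k$, and the same two quantities are bounded.

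By Lemma~\ref{lem:sparse}(b), for some $s'\in[s,2s]$ the union $H(y,s)$ of the cells with sites in $B(y,s')$ is left by a bounded number of links. Since $\mst(Y_0)/s$ is bounded, $H(y,s)$ is covered by a bounded number of sets $H(y',s/2)$. For large $s$ it equals $Y$, and for small $s$ it is one cell. We cover a cell by its two halves, and so on, using Lemma~\ref{lem:sparse}(a). This gives a finite hierarchy from $Y$ down to single vertices, and a bounded $k_1\ge3$, such that each set is left by at most $k_1$ links and each non-leaf set is covered by at most $k_1$ children.

\paragraph*{Splitting}
Let $A\subseteq Y$ have at least two vertices and be left by $p$ links. If $p<2k_1^2$, split off any vertex. Otherwise, weight each vertex of $A$ by its number of leaving links. Descend the hierarchy to a set of weight more than $p/2$ with no such child. It is not a single vertex, so some child $H$ has weight between $p/(2k_1)$ and $p/2$. Split $A$ into $A\cap H$ and $A\setminus H$. Each part is left by at most $(1-1/(2k_1))p+k_1\le p$ links.

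Thus every set arising is left by at most $\max\{3k,2k_1^2+4\}$ links. This bounds both its number of intervals and its number of induced paths.
\end{IEEEproof}

\section{A Polynomial $1.97$-Approximation Algorithm}\label{sec:main}

\subsection{Algorithm Overview}

The algorithm chooses a region $W$, covers it with \textsc{Greedy}, collapses it into a few clusters, and recurses. No vertex is deleted, so every cross edge remains available to the recursive call.

A \emph{clustering} is a partition of $V$ into clusters. Each cluster $A$ has a \emph{center} $z_A\in A$ and a \emph{floor} $f_A$, which is zero or a power of two, with $w(v,z_A)\le\eps f_A$ for all $v\in A$. Initially the clusters are the zero-distance classes of $w$, with floor zero. For $u\in A$ and $v\in A'\ne A$, define
\begin{align*}
d(u,v)&=\max\{w(z_A,z_{A'}),f_A,f_{A'}\},\\
\ell(u,v)&=\max\{w(u,v),f_A,f_{A'}\},\\
\ell^\pm(u,v)&=\ell(u,v)\pm8\eps(f_A+f_{A'}).
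\end{align*}
All of these are zero within a cluster. The function $d$ is a pseudometric whose zero-distance classes are the clusters. The functions $d,\ell,\ell^+,\ell^-$ agree up to a factor of $1+O(\eps)$.

Put $c^\pm=\ell^\pm+\xi$, and let $\OPT^-$ be the least $c^-$-cost of a Hamiltonian $a$--$b$ path. We will show that Algorithm~\ref{alg:main} returns a path of $c^+$-cost at most $1.97\,\OPT^-$. Initially, $c^+=c^-=\hat w$. The terms $\pm8\eps(f_A+f_{A'})$ prevent errors on long edges from accumulating during the recursion.

\begin{algorithm}[t]
\caption{\textsc{Solve}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A clustering of $V$ and the ends $a,b$.
\ENSURE A Hamiltonian $a$--$b$ path.
\STATE Build the curve of $d$.
\IF{no ball is removable (Definition~\ref{def:rem})}
\RETURN the entry of $\textsc{Table}(V)$ for $V$ and $(a,b)$.
\ENDIF
\STATE Take a removable ball of least radius. Compute $W$, $Z$, and the new clustering by Lemma~\ref{lem:region}.
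\STATE Run \textsc{Greedy} on $W$ with $\lambda=d(\cdot,Z)$ and the candidates of Lemma~\ref{lem:cand}, obtaining $\LL$.
\STATE Run \textsc{Solve} on the new clustering, obtaining $H'$.
\RETURN the path made from $H'$ and $\LL$ by Lemma~\ref{lem:merge}.
\end{algorithmic}
\end{algorithm}

\subsection{Choosing the Region}

Set $\theta=\eps^{-4}$. A \emph{scale} is an integer power of $16$. For a scale $r$, the ball $B(t,r)$ is \emph{dense} if its density is at least $\theta$, and \emph{calm} if $\mu(B(t,16r))\le32\mu(B(t,r))$. A time $t$ is \emph{$r$-old} if $B(t,s)$ has density at least $\theta/9$ for some $0<s\le\eps^3r$. Otherwise it is \emph{$r$-young}.

\begin{definition}[Removable Ball]\label{def:rem}
A dense calm ball $B(t,r)$ is \emph{removable} if it equals $[0,L]$, or if the $r$-young times in $B(t,8r)$ have measure at most $\eps^2\mu(B(t,r))$.
\end{definition}

The reason for taking a smallest removable ball is that, below its radius, a typical time has only a constant number of dense calm scales.

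\begin{lemma}[Few Dense Calm Scales]\label{lem:scales}
Let $R$ be a scale such that no ball of smaller radius is removable. Let $n(t)$ count the scales $r<R$ for which $B(t,r)$ is dense and calm.
\begin{enumerate}
\item[(a)] For every $x$, $\int_{B(x,3R)}n(t)\,dt=O(\eps^{-3})\,\mu(B(x,4R))$.
\item[(b)] The sum of $r/\mu(B(t,r))$ over the scales $r<R$ with $B(t,r)$ dense is at most $2(n(t)+1)/\theta$.
\item[(c)] Let $\Lambda\ge1024\,\theta\cdot16^{1/\eps^5}$. If $B(t,s)$ has density at least $\Lambda$ and $B(t,r)$ has density at most $64\theta$, for a scale $r$ with $16s\le r\le R$, then $n(t)\ge\eps^{-5}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), let $E_r$ be the set of $t\in B(x,3R)$ with $B(t,r)$ dense and calm. Choose a maximal set of centers in $E_r$ with pairwise distances above $16r$. Their balls of radius $16r$ cover $E_r$. Their balls of radius $8r$ are disjoint and lie in $B(x,4R)$. Let $Y_r$ be the $r$-young times in the latter balls. Calmness and non-removability give $\mu(E_r)\le32\eps^{-2}\mu(Y_r)$.

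A time in $Y_r$ has density at least $\theta/9$ at radius $9r$, so it is $r'$-old whenever $r'\ge9r/\eps^3$. It therefore belongs to $O(\log(1/\eps))$ of the sets $Y_r$. Summing over $r$ proves (a).

If a dense ball is not calm, the density more than doubles at the next scale. The dense scales thus form at most $n(t)+1$ runs, each ending at a calm scale or at $R/16$. Each run contributes at most $2/\theta$, which proves (b).

For (c), the density at the first scale that is at least $s$ is at least $\Lambda/16$. From one scale to the next, the density falls by a factor of at most $16$, and it falls only at calm scales. Count the falls until it first reaches $64\theta$ or less.
\end{IEEEproof}

From now until Theorem~\ref{thm:main}, $B(x,R)$ is a removable ball of least radius and $\mu_0=\mu(B(x,R))$. Thus
\begin{equation}\label{eq:ball}
R\le\eps^4\mu_0,\qquad\mu(B(x,16R))\le32\mu_0.
\end{equation}
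For each vertex $v\in B(x,2R)$, let $\rho(v)$ be the largest $s\in[0,R]$ with $\mu(B(v,s))\le2\theta s$. If $\rho(v)<R$, equality holds at $s=\rho(v)$.

\begin{lemma}[A Cheap Root]\label{lem:root}
One can compute a nonempty set $Z_0$ of vertices in $B(x,2R)$ with $\mst(Z_0)=O(\eps\mu_0)$ such that $d(v,Z_0)\le4\rho(v)$ for every vertex $v\in B(x,2R)$.
\end{lemma}
\begin{IEEEproof}
Scan the vertices with $\rho(v)<R$ by increasing $\rho$. Add $v$ to $Z_0$ if $d(v,z)>\rho(v)+\rho(z)$ for all $z$ already chosen. If nothing is chosen, take any vertex of the ball. One exists because a ball inside a segment has density $4$. The distance bound is immediate. When $|Z_0|>1$, the balls $B(z,\rho(z))$ are disjoint, so $\sum_z\rho(z)=O(\mu_0/\theta)$.

For each scale $r<R$, join members of $Z_0$ at distance at most $4r$, and let $m_r$ be the number of components. As $Z_0$ has diameter at most $4R$, we have $\mst(Z_0)\le60\sum_{r<R}rm_r$. Components containing a vertex with $\rho(z)>r/2$ contribute $O(\sum_z\rho(z))$ to this sum, by a geometric series.

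For any other component, let $U$ and $U'$ be its neighborhoods of radii $r/2$ and $2r$. At a given scale the sets $U'$ are disjoint. We have $\mu(U)\ge\theta r$, and for $t\in U$ the ball $B(t,r)$ is dense and lies in $U'$.

\paragraph*{Case 1 ($\mu(U')\ge2\mu(U)$)}
Then $r\le\mu(U'\setminus U)/\theta$. Times in $U'\setminus U$ have distance in $(r/2,2r]$ from $Z_0$, so these sets are disjoint over all scales. The total contribution is $O(\mu_0/\theta)$.

\paragraph*{Case 2 ($\mu(U')<2\mu(U)$)}
Then $r\le2\int_U r/\mu(B(t,r))\,dt$. By Lemma~\ref{lem:scales}(a) and (b), the total contribution is $O(\eps^{-3}\mu_0/\theta)=O(\eps\mu_0)$.
\end{IEEEproof}

\begin{lemma}[The Region]\label{lem:region}
One can compute a power of two $\phi$, a union $W\subseteq B(x,2R)$ of clusters with floors at most $\phi/2$, a vertex set $Z\supseteq Z_0$, and a grouping of the clusters of $W$ into $q$ new clusters with floor $\phi$, such that:
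\begin{enumerate}
\item[(i)] $d(v,Z)\le\eps\phi$ for every $v\in W$;
\item[(ii)] if $u\in W$, $v\notin W$, and $\ell(u,v)<\phi$, then $u,v\in Z$;
\item[(iii)] $\mst(Z)+q\phi=O(\eps\mu_0)$;
\item[(iv)] $\mst(W)\ge\mu_0/4$.
\end{enumerate}
Each new cluster inherits the center of one of its parts, and the result is a clustering with fewer clusters.
\end{lemma}
\begin{IEEEproof}
If $B(x,R)=[0,L]$, take $W=V$, $Z=Z_0$, $q=1$, and $\phi=4R/\eps$. There are at least two clusters and all floors are at most $2R$, so the claims follow from \eqref{eq:ball} and $L=2\mst(V)$.

Otherwise, set $\phi=\eps R$ and $\delta=\eps\phi/8$. Below, ``old'' and ``young'' refer to the scale $R$.

\paragraph*{A Small Net}
Let $P$ be a maximal subset of $B(x,7R)$ with pairwise distances above $\delta$. We claim that
\begin{equation}\label{eq:net}
|P|\delta=O(\eps^2\mu_0).
\end{equation}
This is clear if $|P|=1$. Otherwise, the curve attains every distance in $[0,\delta/4]$ from each $p\in P$.

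The basic covering lemma states that any family of balls of bounded radii has a disjoint subfamily whose fivefold enlargements cover its union~\cite[Thm.~1.2]{Hei}. So the old times of $B(x,8R)$ are covered by balls $B(t_i,5s_i)$, where $s_i\le\eps^3R$ and the balls $B(t_i,s_i)$ are disjoint and have density at least $\theta/9$. In particular, $\sum_i s_i=O(\mu_0/\theta)$.

Each enlarged ball meets at most one ball $B(p,\delta/4)$ and accounts for a range of distances from $p$ of length at most $10s_i$. The young times account for at most their measure. Hence $|P|\delta/4\le\eps^2\mu_0+10\sum_i s_i$, which proves \eqref{eq:net}.

Join members of $P$ at distance at most $2\delta$. While the curve stays in $B(x,7R)$, the members within $\delta$ of it stay in one component. Thus either this graph is connected, or every component meeting $B(x,4R)$ extends to distance $7R-\delta$ and has at least $R/\delta$ members. In the latter case, join these components to $x$. In both cases, $P\cap B(x,4R)$ lies in a tree of length $O(|P|\delta)$.

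Let $Z_1$ be a maximal set of vertices of $B(x,3R)$ with pairwise distances above $2\delta$. Then $|Z_1|\le|P|$ and $\mst(Z_1)=O(\eps^2\mu_0)$.

\paragraph*{The Boundary}
By averaging, choose $s\in[3R/2,2R]$ so that the annulus $\{t:|d(x,t)-s|\le3\phi\}$ has measure $O(\eps\mu_0)$. Let $W$ be the union of the clusters in $B(x,s)$ with floor below $\phi$. Let $Z_2$ be the set of vertices $v$ with $|d(x,v)-s|\le2\phi$, and put $Z=Z_0\cup Z_1\cup Z_2$.

Property (i) holds because of $Z_1$. In (ii), the floor of $v$ is below $\phi$, so $v\notin B(x,s)$. Since $d(u,v)\le2\phi$, both vertices are in $Z_2$.

Join each vertex of $Z_2$ to the next one if that comes within time $\phi$, and to $Z_1$ otherwise. Except for the last vertex, the costs can be charged to disjoint time intervals in the annulus. With Lemma~\ref{lem:root} and \eqref{eq:ball}, this gives $\mst(Z)=O(\eps\mu_0)$.

Group the clusters of $W$ by their nearest member of $Z_1$. Every vertex is within $w$-distance $4\delta+\eps\phi/2=\eps\phi$ of any old center in its group, so we obtain a clustering. Also, $q\phi\le8|P|\delta/\eps=O(\eps\mu_0)$, which proves (iii).

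\paragraph*{The Size of $W$}
An old time is within $\eps^3R$ of an end of its segment. A segment of length at least $\phi$ that contains an old time of $B(x,R)$ therefore carries old measure at most $4\eps^3R$, and at least that much young measure within $B(x,2R)$. It follows that measure at least $(1-2\eps^2)\mu_0$ in $B(x,R)$ lies on segments shorter than $\phi$.

Both ends of such a segment belong to $W$. The edges of a minimum spanning tree inside $W$ have total length at most $\mst(W)$, since they could be replaced by a spanning tree of $W$. Each segment is traversed twice, so (iv) follows.

Finally, if $W$ had only $q$ old clusters, (i) and (iii) would give $\mst(W)=O(\eps\mu_0)$, contrary to (iv).
\end{IEEEproof}

\subsection{Listing the Candidate Paths}

Set $\lambda(v)=d(v,Z)$ on $W$. A cover of $W$, the connections of its ends to $Z$, and a tree on $Z$ form a connected graph. Hence $\mst(W)\le2(\opt(W)+\mst(Z))$, and (iii) and (iv) give
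\begin{equation}\label{eq:mu}
\mu_0=O(\opt(W)).
\end{equation}
An edge inside $W$ can be routed from each end to its nearest vertex of $Z$ and through a minimum spanning tree of $Z$. By Lemma~\ref{lem:reroute}, any set $M$ of such edges has a rewiring $M'$ with
\begin{equation}\label{eq:join}
d(M')\le\sum_{uv\in M}\bigl(\lambda(u)+\lambda(v)\bigr)+8\mst(Z).
\end{equation}

\begin{lemma}[Candidates]\label{lem:cand}
There are constants $K$ and $m$, depending only on $\eps$, with the following property. For $X\subseteq W$, let $\FF(X)$ consist of all concatenations of at most $m$ vertex-disjoint paths stored in $\textsc{Table}(X)$. Then $\FF(X)$ includes a cover of $X$ of cost at most $(1+O(\eps))\opt(X)+O(\eps\mu_0)$.
\end{lemma}
\begin{IEEEproof}
Start from an optimal cover. While it has three or more paths, two of them have ends of the same color, which we join by a plain edge. Rewiring the added edges by \eqref{eq:join} gives a cover with at most two paths and cost at most $\opt(X)+8\mst(Z)$. Apply Lemma~\ref{lem:sparse} with $Y=X$ and with the clusters, restricted to $X$, as cells. This loses a factor of at most $1+8\eps$.

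\paragraph*{Pieces}
Scan $W$ by decreasing $\rho$, and keep $v$ unless it is within $\rho(v')/6$ of a vertex $v'$ already kept. Let $v_j$ be the kept vertices and $\rho_j=\rho(v_j)$. The balls $B(v_j,\rho_j/12)$ are disjoint and have measure at least $\rho_j/12$. Thus
\begin{equation}\label{eq:radii}
\sum_j\rho_j=O(\mu_0).
\end{equation}

For a finite union $I$ of intervals, let $\beta(I)$ be the number of interval endpoints plus the number of cover edges leaving $I$. Since $\mu(B(v_j,\rho_j))\le2\theta\rho_j$, facts (F1) and (F2) and Lemma~\ref{lem:sparse}(b) give a ball $I_j=B(v_j,s')$ with $\rho_j/6\le s'\le\rho_j/3$ and $\beta(I_j)\le k$, for some $k=O_\eps(1)$. If $\rho_j=0$, let $I_j$ be the single time of $v_j$ and use Lemma~\ref{lem:sparse}(a). The sets $I_j$ cover $X$.

Subdivide the line into the finitely many endpoints and the open intervals between them. Then $\beta$ is the cut function of a graph, so
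\[
\beta(I)+\beta(J)\ge\beta(I\setminus J)+\beta(J\setminus I).
\]
Whenever two sets overlap, we can therefore remove the overlap from one of them without increasing its value. We may thus assume that the \emph{pieces} $I_j\subseteq B(v_j,\rho_j/3)$ are disjoint, cover $X$, and satisfy $\beta(I_j)\le k$.

\paragraph*{Solving the Pieces}
Fix a constant $\Lambda\ge k$ as in Lemma~\ref{lem:scales}(c), and apply Lemma~\ref{lem:narrow} to every piece. Suppose that $t\in I_j$ is heavy at radius $s$. Then $s\le2\theta\rho_j/\Lambda$. The scale $r\in(\rho_j/32,\rho_j/2]$ satisfies $16s\le r\le R$, and $B(t,r)\subseteq B(v_j,\rho_j)$ has density at most $64\theta$. Hence $n(t)\ge\eps^{-5}$.

By Lemma~\ref{lem:scales}(a), the heavy times of all pieces together have measure $O(\eps^2\mu_0)$. So all pieces become $K$-narrow at a loss of a factor $1+O(\eps)$ and an additive $O(\eps\mu_0)$. Replace the paths induced by each piece by the table entry with the same end pairs. The result is still a cover with at most two paths, and it costs no more.

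\paragraph*{Cutting}
Number the edges between different pieces consecutively along the paths, and delete one residue class modulo $m$. Every remaining path belongs to $\FF(X)$. By Lemma~\ref{lem:root}, $\lambda\le5\rho_j$ on the vertices of $I_j$. For the best residue, the new ends therefore cost at most $5k\sum_j\rho_j/m$. With $m=\lceil k/\eps\rceil$, this is $O(\eps\mu_0)$ by \eqref{eq:radii}.
\end{IEEEproof}

\subsection{Splitting and Merging Solutions}

Primes on $d$, $\ell$, and $c$ refer to the new clustering, and $\OPT^-_{\mathrm{new}}$ is its optimum.

\begin{lemma}[Splitting]\label{lem:split}
\[
\OPT^-_{\mathrm{new}}+(1-O(\eps))\opt(W)\le\OPT^-.
\]
\end{lemma}
\begin{IEEEproof}
Let $H$ attain $\OPT^-$. Call an edge of $H$ \emph{inner} if both ends are in $W$. Call an edge leaving $W$ \emph{short} if $\ell<\phi$ and \emph{long} otherwise. Let $p$ be the number of long edges.

By (i) and (iii), the $q$ new clusters and the clusters meeting $Z\setminus W$ lie on a path of $d'$-length $O(\eps\mu_0)$. By (ii), all inner and short edges can be routed along it. Apply Lemma~\ref{lem:reroute}, and then reduce the number of cross edges inside each new cluster to at most two. In the resulting path $H'$, the rewired edges have total $\ell'$-length $O(\eps\mu_0)$. At most $18q$ inner cross edges of $H$ survive, namely $16q$ between new clusters and $2q$ inside them.

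A long edge has $\ell'=\ell$, and the floor at its end in $W$ rises by at least $\phi/2$. Its $c^-$-cost therefore falls by at least $4\eps\phi$.

The inner edges of $H$, without the surviving cross edges, form a cover of $W$. Its ends at short edges have $\lambda=0$. It has at most $p+36q+2$ other ends, each with $\lambda\le\eps\phi$. The saving on the long edges pays for $p$ of them, and the rest cost $O(\eps\mu_0)$.

No surcharge is paid by both this cover and $H'$. As $c^-\ge(1-O(\eps))c$, we obtain
\[
c'^-(H')+(1-O(\eps))\opt(W)\le c^-(H)+O(\eps\mu_0).
\]
The last term is absorbed by \eqref{eq:mu}.
\end{IEEEproof}

\begin{lemma}[Merging]\label{lem:merge}
From a Hamiltonian $a$--$b$ path $H'$ and a cover $\LL$ of $W$, one can compute a Hamiltonian $a$--$b$ path $H$ with
\[
c^+(H)\le c'^+(H')+(1+O(\eps))\cost(\LL)+O(\eps\mu_0).
\]
\end{lemma}
\begin{IEEEproof}
At no cost in $c'^+$, rewire $H'$ so that each of the $q$ new clusters contains at most two cross edges. Call an edge of $H'$ \emph{free} if it is plain and lies inside one of these clusters, and \emph{kept} otherwise. Let $U$ be the set of vertices of $W$ that lie on a kept edge or equal $a$ or $b$. Let $p$ count the ends in $W$ of edges of $H'$ that join different clusters of the new clustering. Then $|U|\le p+4q+2$.

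Replace each maximal run of free edges by a single plain edge, called a \emph{joint}. This removes exactly the vertices of $W\setminus U$. Each color occurring in $W\setminus U$ has a joint.

Delete $U$ from $\LL$. If an odd number of the remaining paths have ends of different colors, also delete one cross edge. Pair up the paths with differently colored ends, and connect each pair by a joint between its two ends in $V_2$. Every path now has both ends of one color. Insert it into a joint of that color on the $a$--$b$ path, replacing that joint by two. We obtain a Hamiltonian $a$--$b$ path consisting of kept edges, edges of $\LL$, and joints.

Apart from original ends of $\LL$, whose $\lambda$-values are included in $\cost(\LL)$, the joints have at most $3|U|+2$ ends. Rewire the joints by \eqref{eq:join} to obtain $H$. By (i) and (iii), the joints and the edges of $\LL$ have total $c^+$-cost at most
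\[
(1+O(\eps))\cost(\LL)+4p\eps\phi+O(\eps\mu_0).
\]
For kept edges between different clusters we have $\ell\le\ell'$, and each end in $W$ has an old floor smaller by at least $\phi/2$. These edges cost at least $4p\eps\phi$ less in $c^+$ than in $c'^+$. The at most $2q$ kept edges inside new clusters cost $O(q\phi)$ more. Adding these bounds proves the lemma.
\end{IEEEproof}

\begin{theorem}[$1.97$-Approximation in Polynomial Time]\label{thm:main}
For two classes, an arbitrary metric, and arbitrary symmetric bias factors of at least one, both the BTSP and the BTSPP admit a deterministic polynomial-time $1.97$-approximation algorithm.
\end{theorem}
\begin{IEEEproof}
We show by induction on the number of clusters that \textsc{Solve} returns a path $H$ with $c^+(H)\le1.97\,\OPT^-$.

\paragraph*{Case 1 (no ball is removable)}
Apply Lemma~\ref{lem:narrow} to an optimal path, with $I=[0,L]$, $k=1$, and $\Lambda$ as in Lemma~\ref{lem:cand}. If $L=0$, then $h=0$. Otherwise, take a scale $R$ at least the diameter of the curve. Every ball $B(t,R)$ equals $[0,L]$ and is not removable, so $L<\theta R$. A time that is heavy at radius $s$ has $16s\le16L/\Lambda\le R$. Lemma~\ref{lem:scales}(a) and (c) now give $h=O(\eps^2L)$.

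Since $L=O(\OPT^-)$, the set $V$ is $K$-narrow for a Hamiltonian $a$--$b$ path of $c$-cost at most $(1+O(\eps))\OPT^-$. The table entry is no more expensive, and the claim follows.

\paragraph*{Case 2 (some ball is removable)}
Theorem~\ref{thm:greedy}, Lemma~\ref{lem:cand}, and \eqref{eq:mu} give $\cost(\LL)\le(1.966+O(\eps))\opt(W)$. By Lemma~\ref{lem:merge}, induction, and Lemma~\ref{lem:split},
\begin{align*}
c^+(H)&\le1.97\,\OPT^-_{\mathrm{new}}+(1.966+O(\eps))\opt(W)\\
&\le1.97\,\OPT^--(0.004-O(\eps))\opt(W)\\
&\le1.97\,\OPT^-,
\end{align*}
provided that the absolute constant $\eps$ is small enough.

For the initial clustering this is the claim for the BTSPP. For the BTSP, compute a path for every pair $a,b$, close it with the edge $ab$, and return the cheapest cycle. A pair that is adjacent in an optimal cycle gives the same ratio.

\paragraph*{Running Time}
There are fewer than $N$ recursive calls, and \textsc{Greedy} makes at most $N$ purchases in each. Every family $\FF(X)$ is computed in time $N^{O(Km)}$, where $K$ and $m$ are constants.

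A removable ball has radius at most $L/\theta$. Its radius is at least half the least positive value of $d$ on $V$, because it either contains the whole curve or meets a segment shorter than $\eps R$, as in the proof of Lemma~\ref{lem:region}(iv). So only polynomially many scales need to be tested, and all floors have polynomial encoding length.

The function $\mu(B(t,s))$ is piecewise linear in $(t,s)$ with polynomially many pieces. For each scale, the old times therefore form polynomially many computable intervals, and removability is a piecewise linear condition on the center. The same holds for the conditions defining $\rho(v)$ and the radius of $W$. All remaining steps are spanning-tree computations, greedy selections, and applications of Lemma~\ref{lem:reroute}.
\end{IEEEproof}

\begin{remark}[Source of the Ratio]
The reduction loses only a factor of $1+O(\eps)$, and the constant $1.966$ comes entirely from Theorem~\ref{thm:greedy}. A better algorithm for rooted path covers, with access to the families $\FF(X)$, would improve both ratios accordingly.
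\end{remark}

\section{Conclusion}\label{sec:end}

We have shown that the two-class BTSP and its path variant can be approximated within $1.97$ in polynomial time for arbitrary bias factors. The earlier ratios were just below $3$ and $7/2$. Instead of serving each class separately, the algorithm buys paths that may change class freely and covers the rest by doubling a tree.

Whether the metric ratio $3/2$ can be reached remains open. By our reduction, it suffices to study rooted path covers with an explicit list of candidates in order to approach that ratio. The exponent of our running time is enormous, and a practical algorithm with ratio below $2$ would also be of interest.

\end{document}
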